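# A Sharp Impulse-Gain Threshold in Hybrid Event-Triggered Control of Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid controller of Zhang and Gharesifard excludes Zeno behavior by enforcing a dwell time $h$ and applying an impulse whenever an event comes too early. We count its updates and impulses as $h\to0$. We consider globally Lipschitz systems of any dimension with one constant delay, a smooth nondegenerate delayed term, and a Lipschitz initial function without zeros. Let $\sigma\in(0,1)$ be the relative triggering threshold. If the jumps have size at most $\beta|x|$ with $\beta<\sigma$, every fixed bounded time interval contains $O(1)$ impulses and $O(\ln(1/h))$ updates. For linear systems whose delay matrix has simple eigenvalues, these bounds are uniform in time under an explicit smallness condition on $\sigma$. If instead the jump is $-\beta x$ with $\sigma<\beta<1$, and the purely event-triggered loop has a finite Zeno time $T_0$, then $(T-T_0)/h+O(1)$ impulses occur up to any fixed time $T>T_0$.

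## 1. Introduction

The purpose of event-triggered control is to use fewer control updates than periodic sampling. For systems without delay, the relative-threshold rule of Tabuada [1] has a positive minimum inter-execution time, and the traffic it generates has been studied in detail (see, e.g., [2, 3]).

With a delay in the plant, the state can reach the origin at nonzero speed, and the same rule then exhibits Zeno behavior [4]. One remedy is to add a decaying function of time to the threshold [5, 6]. This can give a positive minimum inter-execution time, but the rule is no longer time-invariant. Another is to enforce a waiting time, as in [7], or to test the rule periodically, as in [8]. The strategy Hybrid-EI of Zhang and Gharesifard [4] enforces a dwell time $h$ and applies an impulse at the end of each dwell period in which an event has occurred. They give stability conditions, and observe in a simulation that far fewer impulses are used than under periodic impulsive control.

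To our knowledge, the only general bound on the number of updates or impulses of Hybrid-EI in $[0,T]$ is the trivial one, $T/h$, which is also the cost of periodic control. It is not obvious that more is true. Near a zero of the state, the delayed term acts like a disturbance. Under disturbances, relative thresholds lose their minimum inter-execution time [9], and their time-regularized versions have been observed to reduce to nearly periodic sampling [10].

We therefore ask when the hybrid controller actually saves updates. The answer depends on how the relative size $\beta$ of the impulses compares with the triggering threshold $\sigma$. For systems with one constant delay satisfying Assumption 1 below, we prove three results.

1. If $\beta<\sigma$, each fixed horizon contains $O(1)$ impulses and $O(\ln(1/h))$ updates. The logarithm is attained whenever the purely event-triggered loop is Zeno within that horizon (Theorem 1).
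2. For linear systems satisfying an explicit spectral and small-gain condition, these bounds hold on every delay interval with one constant (Theorem 2).
3. If the jump is $-\beta x$ with $\sigma<\beta<1$, the impulses sustain themselves. On each fixed horizon, all but boundedly many dwell periods after the Zeno time end with an impulse (Theorem 3).

Two ideas are borrowed. The bound on the rotation of the state in Lemma 4 is a perturbed form of the Rolle inequality of Khovanskii and Yakovenko [11]. The use of resolvent bounds on vertical lines to exclude very fast decay, in Subsection 3.2, goes back to Lax [12] and to Agmon and Nirenberg [13].

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Fix $r>0$ and $\sigma\in(0,1)$, and consider the system in $\mathbb R^n$

$$
\dot x(t)=f(x(t),x(t-r))+Bk(x(t_i)),\quad t\in[t_i,t_{i+1}),\qquad x=\varphi\ \text{ on }[-r,0],\tag{1}
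$$

with $t_0=0$. The event-time candidate, computed with the input held at $k(x(t_i))$, is

$$
\bar t_{i+1}=\inf\{t\ge t_i:\ |x(t_i)-x(t)|=\sigma|x(t)|\}.\tag{2}
$$

This is the rule of [4] for quadratic comparison functions. The strategy **Hybrid-EI** is as follows.

1. If $\bar t_{i+1}>t_i+h$, then $t_{i+1}=\bar t_{i+1}$, which may be infinite. We call $[t_i,t_{i+1}]$ a *long interval*.
2. Otherwise $t_{i+1}=t_i+h$, and the state jumps to $x(t_{i+1})=x(t_{i+1}^-)+Bg(x(t_{i+1}^-))$ before it is sampled. We call $[t_i,t_{i+1}]$ a *short interval* and $t_{i+1}$ an *impulse time*.

For an interval $J$, let $N_hJ$ and $I_hJ$ be the numbers of update times $t_i$ ($i\ge1$) and of impulse times in $J$. The following assumption is in force throughout.

**Assumption 1.**

- The maps $f$ and $k$ are globally Lipschitz and vanish at the origin.
- The map $F=f(0,\cdot)$ is $C^2$ and vanishes only at $0$, and $D=F'(0)$ is invertible.
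- The initial function $\varphi$ is Lipschitz and has no zeros.
- There is $\beta\in[0,1)$ such that $|Bg(x)|\le\beta|x|$ for all $x$.

The solution exists globally by the method of steps. We always take $h$ sufficiently small. The positive constants $c,C$, and those implicit in $O(\cdot)$, are independent of $h$ and may change from line to line. We put

$$
W_j=[(j-1)r,jr],\qquad X_j=\sup_{W_j}|x|\qquad(j\ge0),
$$

and suprema of $|x|$ are taken only over times $t\ge -r$.

Between impulses, write $\dot x=v+w$ with $v(t)=F(x(t-r))$. There is a constant $L$ such that, for $t\in[t_i,t_{i+1})$,

$$
|v(t)|\le L|x(t-r)|,\qquad |w(t)|\le L\big(|x(t)|+|x(t_i)|\big)\le 3L\sup_{[t-h,t]}|x|.\tag{3}
$$

The last inequality is clear on a short interval. On a long interval we have $x(t_i)\ne0$ and $|x(t_i)-x(t)|\le\sigma|x(t)|$, so that

$$
\frac{|x(t_i)|}{1+\sigma}\le|x(t)|\le\frac{|x(t_i)|}{1-\sigma},\qquad |w(t)|\le3L|x(t)|.\tag{4}
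$$

For $\rho\ge0$ and $|\xi|=1$, we also write

$$
F(\rho\xi)=\rho\,G(\rho,\xi),\qquad G(\rho,\xi)=\int_0^1F'(s\rho\xi)\,\xi\,ds.\tag{5}
$$

By Assumption 1, $G$ is $C^1$ and has no zeros.

Let $x^0$ be the solution of the purely event-triggered loop, in which $t_{i+1}=\bar t_{i+1}$ always. Its *Zeno time* $T_0$ is the limit of its update times, with $T_0=\infty$ if they do not accumulate. If $T<T_0$, then for small $h$ we have $x=x^0$ on $[0,T]$, and no impulse is used there.

**Lemma 1.** *Suppose $T_0<\infty$, and let $v_0=F(x^0(T_0-r))$. Then $x^0(t)/(T_0-t)$ extends to a Lipschitz function without zeros on $[-r,T_0]$, with value $-v_0$ at $T_0$. There is $Q_0>0$ such that $x=x^0$, with no impulses, up to time $T_0-Q_0h$. Moreover,*

$$
N_h[0,T_0]\ge\frac{\ln(1/h)}{\ln(1+\sigma)}-C.
$$

*Proof.* The inequalities (4) hold on every inter-execution interval of $x^0$. Hence $x^0$ has no zeros before $T_0$, and it is Lipschitz by Gronwall's inequality. Since $\sigma|x^0(t_{i+1})|=|x^0(t_{i+1})-x^0(t_i)|\to0$, we have $x^0(T_0)=0$. Thus $\dot x^0(t)=v_0+O(T_0-t)$ with $v_0\ne0$. It follows that $x^0(t)/(T_0-t)$ has bounded derivative and tends to $-v_0$.

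By (2) and (4), $t_{i+1}-t_i\ge c|x^0(t_i)|\ge c(T_0-t_i)$, which gives $Q_0$. Finally, $|x^0(T_0-Q_0h)|=O(h)$, while each interval reduces $|x^0|$ by a factor of at most $1+\sigma$. ∎

## 3. The Cost of the Hybrid Control Algorithm

We treat $\beta<\sigma$ on bounded horizons in Subsection 3.1 and for all time in Subsection 3.2. Subsection 3.3 treats $\beta>\sigma$.

### 3.1. Impulses Below the Threshold

**Theorem 1.** *Suppose that Assumption 1 holds with $\beta<\sigma$. For every $T>0$, as $h\to0$,*

$$
I_h[0,T]=O(1),\qquad N_h[0,T]=O(\ln(1/h)).
$$

*If $T\ge T_0$, then $N_h[0,T]$ has exact order $\ln(1/h)$.*

Fix $\kappa$ with $\beta/\sigma<\kappa<1$. In Lemmas 2–4, the constants and the admissible range of $h$ depend only on $L,r,\sigma,\beta,\kappa$, and on $M$ where it appears. The first lemma says that an impulse cannot undo the motion which triggered it.

**Lemma 2.** *On every short interval $S=[t_i,t_{i+1}]$,*

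$$
\sup_S|x|\le C\int_S|v|,\qquad\Big|x(t_{i+1})-x(t_i)-\int_Sv\Big|\le\kappa\int_S|v|.\tag{6}
$$

*Moreover, for $j\ge0$ and $0\le s\le t$,*

$$
X_{j+1}\le CX_j,\tag{7}
$$

$$
\Big|x(t)-x(s)-\int_s^tv\Big|\le\int_s^t\big(\kappa|v|+3L|x|\big)+Ch\sup_{[s-2r,t]}|x|.\tag{8}
$$

*Proof.* Let $\ell=\int_S|\dot x|$, with the jump excluded, and let $\ell_1$ be the part of this integral before $\bar t_{i+1}$. At the event, $\sigma|x|\le\ell_1$. Therefore

$$
|x(t_{i+1}^-)|\le\ell_1/\sigma+(\ell-\ell_1)\le\ell/\sigma.
$$

Thus the jump has size at most $\beta\ell/\sigma$, and $\sup_S|x|\le2\ell/\sigma$. By (3), $\int_S|w|=O(h\ell)$, so $\ell\le(1+O(h))\int_S|v|$. This proves (6).

For $t\ge jr$, let $Y(t)=\sup_{[(j-1)r,t]}|x|$. Then $|\dot x|\le4LY$. The first jump after $jr$ at most doubles $|x|$, and each later jump is at most the length $\ell$ travelled on its own interval. Hence $Y(t)\le2X_j+8L\int_{jr}^tY$, and Gronwall's inequality gives (7).

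To obtain (8), use (4) on the long intervals and (6) on the short intervals contained in $[s,t]$. At most two short intervals $S$ are cut by $s$ or $t$. Each contributes at most $2\sup_S|x|+\int_S|v|\le Ch\sup_{S-r}|x|$. ∎

We next define a property that passes from one delay interval to the next. For an interval $P$, let $d_P(t)$ be the distance from $t$ to its endpoints.

**Definition 1.** A function $y$ is *$M$-regular* on a bounded interval $J$ if there are at most $M$ disjoint open subintervals $P$, called *pieces*, which cover $J$ except for a set of measure at most $Mh$ and have the following property. On each piece, $y$ is locally Lipschitz, has no zeros, and satisfies

$$
|\dot y|\le\frac{M|y|}{d_P}\quad\text{a.e.},\qquad\int_P\Big|\frac{d}{dt}\frac{y}{|y|}\Big|\le M.\tag{9}
$$

Note that (9) survives when a piece is shortened or subdivided.

**Lemma 3.** *If $x$ is $M$-regular on an interval $J\subset[0,\infty)$ of length at most $r$, then $I_hJ\le C$ and $N_hJ\le C\ln(1/h)$.*

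*Proof.* Suppose $[t_i,t_{i+1}]$ lies in a piece $P$, and let $\theta=\int_{t_i}^{t_{i+1}}M/d_P$. By (9),

$$
|x(t_i)-x(\bar t_{i+1})|\le(e^\theta-1)|x(\bar t_{i+1})|,
$$

so $\theta\ge\ln(1+\sigma)$. Fix $Q>M/\ln(1+\sigma)$. The set $\{t\in P:d_P(t)\ge Qh\}$ then contains no short interval. It contains $O(\ln(1/h))$ long ones, since the integral of $1/d_P$ over it has at most that order.

The rest of $J$ consists of boundedly many intervals of total length $O(h)$. These contain $O(1)$ updates, because updates are at least $h$ apart. ∎

**Lemma 4.** *If $v$ is $M$-regular on an interval $J\subset[0,\infty)$ of length at most $r$, then $x$ is $M'$-regular on $J$, with $M'$ independent of $h$ and $J$.*

*Proof.* Choose $\varepsilon>0$ with $c_0=1-2\varepsilon-(1+\varepsilon)\kappa>0$, and put $\eta=v/|v|$. Cut the pieces of $v$ into boundedly many pieces $P$ such that $e^{3L|P|}\le1+\varepsilon$ and $|\eta-\eta_P|\le\varepsilon$ on $P$, for some unit vector $\eta_P$. Discard those of length at most $2h$. Shorten the others by at most $h$ at each end, so that no endpoint is interior to a short interval. It suffices to treat one such piece $P$.

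*Step 1: a monotone quantity.* Let $\Omega=wx^{\mathsf T}/|x|^2$ on long intervals and $\Omega=0$ on short ones. Then $\|\Omega\|\le3L$. Let $\psi$ solve $\dot\psi=-\Omega^{\mathsf T}\psi$, with value $\eta_P$ at the left end of $P$, and put $p=\langle\psi,x\rangle$. We have $|\psi-\eta_P|\le\varepsilon$, and hence $\langle\psi,v\rangle\ge(1-2\varepsilon)|v|$.

On long intervals, $\dot p=\langle\psi,v\rangle$. On a short interval $S$, the vector $\psi$ is constant, and (6) shows that $p$ increases across $S$ by at least $c_0\int_S|v|$. Let $U$ be the closure of $P$ with the interiors of the short intervals removed. Then

$$
p(t)-p(s)\ge c_0\int_s^t|v|\qquad(s,t\in U,\ s\le t).\tag{10}
$$

*Step 2: location of the impulses.* The function $p$ is continuous on the compact set $U$. Let $z\in U$ minimize $|p|$, and put $d(t)=\min\{|t-z|,d_P(t)\}$. For $t\in U$ we have $2|p(t)|\ge|p(t)-p(z)|$. By (9), $|v|$ changes by a factor of at most $e^M$ within distance $d_P(t)/2$ of $t$. Thus (10) gives

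$$
|x(t)|\ge c\,d(t)\,|v(t)|\qquad(t\in U\cap P).\tag{11}
$$

If a short interval starts at $t_i\in P$ and $d(t_i)\ge2h$, then (6) gives $|x(t_i)|\le Ch|v(t_i)|$. By (11), $d(t_i)=O(h)$. Consequently, for a large constant $Q$, the set $\{t\in P:d(t)>Qh\}$ meets no short interval.

We take its components, of which there are at most two, as pieces for $x$. On them, $|\dot x|\le|v|+3L|x|\le C|x|/d$. This is the first inequality in (9).

*Step 3: rotation.* On a new piece, let $\xi=x/|x|$, and let $\alpha\in[0,\pi]$ be the angle between $\xi$ and $\eta$. The function $\alpha$ is locally Lipschitz, and

$$
\dot\xi=\frac{|v|}{|x|}(\eta-\xi\cos\alpha)+\zeta,\qquad\zeta\perp\xi,\quad|\zeta|\le3L.
$$

Where $\sin\alpha\ne0$, differentiating $\cos\alpha=\langle\xi,\eta\rangle$ gives

$$
\dot\alpha\le-\frac{|v|}{|x|}\sin\alpha+3L+|\dot\eta|.
$$

This also holds almost everywhere on the set where $\sin\alpha=0$, since $\dot\alpha=0$ almost everywhere there. Hence $|\dot\xi|\le-\dot\alpha+6L+|\dot\eta|$, and $\int|\dot\xi|\le\pi+6Lr+M$. ∎

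*Proof of Theorem 1.* By (3) and (7), $x$ and $\dot x$ are bounded on each $W_j$, uniformly in $h$. We show by induction that $x$ is $M_j$-regular on $W_j$, with $M_j$ independent of $h$. For $j=0$, this follows from the assumption on $\varphi$.

Suppose it holds for $j$, and write $x=\rho\xi$ on a piece, with $\rho=|x|$. By (5), $|F(x)|\ge c|x|$, and the direction of $F(x)$ moves at speed at most $C(|\dot\rho|+|\dot\xi|)$. Since $F$ is Lipschitz and $\dot\rho$ is bounded, $v$ is regular on $W_{j+1}$. By Lemma 4, so is $x$.

Lemma 3 now gives the upper bounds, and Lemma 1 gives the lower bound. ∎

### 3.2. Bounds That Are Uniform in Time

The constants $M_j$ above may grow with $j$. For linear systems we can remove this dependence.

**Theorem 2.** *Suppose that Assumption 1 holds with $\beta<\sigma$, $f(x,y)=Ax+Dy$ and $k(x)=Kx$. Suppose that $D=V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^{-1}$ with distinct $\lambda_j\in\mathbb C$, and that*

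$$
n\,\sigma\,r\,\|V\|\,\|V^{-1}\|\,\|BK\|<\pi.\tag{12}
$$

*Then there are $C,h_0>0$, which may depend on $\varphi$, such that for all $h\le h_0$ and all $t\ge0$,*

$$
I_h[t,t+r]\le C,\qquad N_h[t,t+r]\le C\ln(1/h).
$$

The next two lemmas use the hypotheses of Theorem 2. The first shows that regularity can deteriorate only if the solution decays very fast.

**Lemma 5.** *For every $\Gamma\ge1$ there are $M$ and $h_0$, independent of $j$, with the following property. If $h\le h_0$ and $X_{l-1}\le\Gamma X_l$ for $1\le l\le j$, then $x$ is $M$-regular on $W_{j+1}$.*

*Proof.* Let $m$ be a large integer, to be chosen depending on $\Gamma$. The finitely many indices $j<m+3$ are covered by the proof of Theorem 1. For $j\ge m+3$, put

$$
Y(t)=\sum_{l=0}^m(2\Gamma)^{-l}|x(t-lr)|,\qquad t\in W_j.
$$

Apply (8) to each term and use $X_{j-l}\le\Gamma^lX_j$. For $s\le t$ in $W_j$, this gives

$$
|Y(t)-Y(s)|\le C\int_s^tY+C(2^{-m}+h)X_j,
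$$

with $C$ independent of $m$ and $j$. Gronwall's inequality, applied in both time directions, yields

$$
X_j\le\sup_{W_j}Y\le CY(t)+C(2^{-m}+h)X_j\qquad(t\in W_j).
$$

Fix $m$ large and take $h$ small. Then $Y\ge cX_j$. So for every $t\in W_j$ there is $l\le m$ with $|x(t-lr)|\ge cX_j$.

By the hypothesis and (7), $|x|\le CX_j$ on $[(j-m-4)r,(j+1)r]$. Hence (8) gives $|x|\ge cX_j$ on an interval of fixed radius $\rho\le r/2$ about $t-lr$. By (6), no short interval meets this interval when $h$ is small. Thus $|\dot x|\le C|x|$ there, and $x$ is regular there with a single piece.

Multiplication by the invertible matrix $D$ preserves regularity, up to a constant factor in $M$. Applying Lemma 4 a total of $l+1\le m+1$ times, we find that $x$ is regular on the interval of radius $\rho$ about $t+r$, with a constant independent of $t$, $j$ and $h$. Boundedly many such intervals cover $W_{j+1}$. ∎

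For $\gamma>0$, put $R=e^{\gamma r}$, $A_c=A+BK$, and

$$
H(\omega)=\big((\mathrm i\omega-\gamma)I-A_c-Re^{-\mathrm i\omega r}D\big)^{-1}.
$$

**Lemma 6.** *There are constants $\Theta$ and $C$, with $\Theta\sigma\|BK\|<1$, such that for arbitrarily large values of $\gamma$,*

$$
\sup_{\omega\in\mathbb R}\|H(\omega)\|\le\Theta,\qquad\int_{\mathbb R}\|H(\omega)\|^2\,d\omega\le CR.
$$

*Proof.* Let $\chi=\|V\|\|V^{-1}\|$. By (12), we can choose $\vartheta$ with $\chi\sigma\|BK\|<\vartheta<\pi/(nr)$.

The eigenvalues of $D$ are simple. Hence, for $|z|=R\to\infty$, the matrix $A_c+zD$ has an eigenvector matrix $V+O(1/R)$ and eigenvalues $\lambda_jz+b_j+O(1/R)$, where $b_j=(V^{-1}A_cV)_{jj}$. Also, $H(-\omega)$ is the complex conjugate of $H(\omega)$. Therefore $\sup\|H\|\le\chi/\vartheta+o(1)$, provided that

$$
|\mathrm i\omega-\gamma-b_j-\lambda_jRe^{-\mathrm i\omega r}|\ge\vartheta\qquad\text{for all }\omega\ge0\text{ and all }j.\tag{13}
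$$

Suppose (13) fails for some $\omega$ and $j$. Then $\omega=|\lambda_j|R+O(\gamma)$. Since $\lambda_j\ne0$ and $\gamma^2/R\to0$, comparing moduli and arguments gives

$$
\big|\omega-\operatorname{Im}b_j-|\lambda_j|R\big|<\vartheta+o(1),\qquad\omega r=\arg\lambda_j-\tfrac\pi2+o(1)\pmod{2\pi}.
$$

So $|\lambda_j|R$ lies within $\vartheta+o(1)$ of a fixed arithmetic progression of step $2\pi/r$. The set of $R$ for which this happens for some $j$ has upper density at most $n\vartheta r/\pi<1$. Hence (13) holds for arbitrarily large $R$.

The integral bound follows because $\|H(\omega)\|\le2/|\omega|$ for $|\omega|\ge CR$. ∎

*Proof of Theorem 2.* By Lemmas 3 and 5, it suffices to bound $X_{l-1}/X_l$ uniformly in $l$ and $h$.

*Step 1: the first delay intervals.* We claim that $X_l\ge c_1>0$ for $l\le5$ and all small $h$. This is clear for $l=0$. Suppose $X_l\ge c$, and choose a value $x^*$ of $x$ on $W_l$ with $|x^*|\ge c/2$. For small $\rho>0$, there is an interval $J\subset W_l$ of length $\rho$ on which $|x-x^*|\le C(\rho+h)$. This follows from (8), or from the Lipschitz property of $\varphi$ if $l=0$. Applying (8) on $J+r$ gives

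$$
(2+3L\rho)X_{l+1}\ge\rho\big((1-\kappa)|Dx^*|-C(\rho+h)\big)-Ch.
$$

Taking first $\rho$ and then $h$ small proves the claim.

*Step 2: a weighted estimate.* Take $\gamma$ as in Lemma 6, and put

$$
Z_l=R^lX_l,\qquad\Sigma_j=\Big(\sum_{l=0}^jZ_l^2\Big)^{1/2}.
$$

Suppose that each of $W_1,\dots,W_{j+1}$ meets at most $C_*$ short intervals. We show that

$$
\Sigma_{j+1}\le C_1R^4(Z_0+Z_{j+1})+C_2h\sum_{l=0}^jZ_l.\tag{14}
$$

Here $C_1$ and $C_2$ are independent of $j$ and $h$, and only $C_2$ depends on $R$ and $C_*$.

Let $b=(j+1)r$, and let $y$ equal $x$ on $[0,b)$ and $0$ elsewhere. In the sense of distributions,

$$
\dot y-A_cy-Dy(\cdot-r)=\phi+\nu.
$$

Here $\phi(t)=BK(x(t_i)-x(t))$ on the parts of long intervals in $[0,b)$, and $\phi=0$ elsewhere. Thus $|\phi|\le\sigma\|BK\||y|$. The measure $\nu$ consists of:

- the point mass $x(0)$ at $0$, and the density $D\varphi(t-r)$ on $[0,r)$;
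- the point mass $-x(b^-)$ at $b$, and the density $-Dx(t-r)$ on $[b,b+r)$;
- the jumps in $(0,b)$, and the density $BK(x(t_i)-x(t))$ on the parts of short intervals in $[0,b)$.

By (6) and (7), a short interval meeting $W_l$ contributes mass at most $ChX_{\max\{l-2,0\}}$. Therefore

$$
\int e^{\gamma t}\,d|\nu|\le CR(Z_0+Z_{j+1})+CR^3C_*h\sum_{l=0}^jZ_l.
$$

Let $y_\gamma=e^{\gamma t}y$. Its Fourier transform is $H$ times that of $e^{\gamma t}(\phi+\nu)$. Plancherel's theorem and Lemma 6 give

$$
(1-\Theta\sigma\|BK\|)\,\|y_\gamma\|_{L^2}\le CR^{1/2}\int e^{\gamma t}\,d|\nu|.
$$

For $2\le l\le j+1$, average (8) over one of its endpoints in $W_l$, and use (7). This gives $X_l\le C\int_{W_{l-1}\cup W_l}|x|+ChX_{l-2}$. Hence

$$
Z_l\le CR^2\|y_\gamma\|_{L^2(W_{l-1}\cup W_l)}+CR^2hZ_{l-2}.
$$

Together with $Z_1\le CRZ_0$, the last three displayed inequalities imply (14).

*Step 3: induction.* Fix $\gamma$ as in Lemma 6, so large that $4C_1X_0\le c_1R$. Then $C_1R^4Z_0\le Z_5/4$. By Step 1 and (7), we can fix $\Gamma\ge\max\{1,2C_1R^4\}$ such that

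$$
\Sigma_l\le\Gamma Z_l\tag{15}
$$

for $l\le5$ and all small $h$.

Suppose (15) holds for all $l\le j$, where $j\ge5$. Then $X_{l-1}\le R\Gamma X_l$ for $1\le l\le j$. Lemmas 5 and 3 provide a constant $C_*$ for Step 2 that is independent of $j$ and $h$.

Moreover, (15) gives $\Sigma_{l-1}^2\le(1-\Gamma^{-2})\Sigma_l^2$, so $\sum_{l\le j}Z_l\le2\Gamma^2\Sigma_j$. If $8C_2\Gamma^2h\le1$, then (14) yields

$$
\Sigma_{j+1}\le\tfrac12\Sigma_{j+1}+C_1R^4Z_{j+1}.
$$

This proves (15) for $l=j+1$. No restriction on $h$ depended on $j$, so $X_{l-1}\le R\Gamma X_l$ for all $l$. ∎

### 3.3. Impulses Above the Threshold

We now show that the condition $\beta<\sigma$ cannot be relaxed to any larger bound.

**Theorem 3.** *Suppose that Assumption 1 holds, that $Bg(x)=-\beta x$ with $\sigma<\beta<1$, and that $T_0<\infty$. For every fixed $T>T_0$, as $h\to0$,*

$$
I_h[0,T]=\frac{T-T_0}{h}+O(1).
$$

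*Proof.* Put $\mu=1-\beta$, $T_m=T_0+mr$, and $\delta_m(t)=\max\{T_{m+1}-t,h\}$. Constants in this proof may depend on $m$.

We first identify the direction of the state. Define unit vectors $u_m(t)$ on $[T_m,T_{m+1})$ by normalizing

$$
x^0(t)\quad(m=-1),\qquad F(x^0(t-r))\quad(m=0),\qquad Du_{m-1}(t-r)\quad(m\ge1).
$$

By Lemma 1 and (5), these are Lipschitz. We extend each of them continuously to $\mathbb R$ by constants. The same two facts give

$$
u_{m-1}(T_m)=-u_m(T_m)\qquad(m\ge0).\tag{16}
$$

Let $s=T_m+O(h)$ and $s'=T_{m+1}+O(h)$. Call a function, which may depend on $h$, an *$m$-arc* on $[s,s']$ if it equals $au_m+O(h\delta_m)$ for a scalar *profile* $a$ satisfying:

- **(a)** $0\le a\le C\delta_m$ on $[s,s']$;
- **(b)** $a\ge c\delta_m$ on $[s+Ch,s'-Ch]$;
- **(c)** $a(t+h)\ge a(t)-Ch$ for $s\le t\le s'-h$.

Within $O(h)$ of $s'$, property (c) follows from (a). We prove the following statement by induction on $m\ge-1$.

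> $(\mathrm P_m)$ There is $z_m=T_m+O(h)$ such that $h^{-m-1}x$ is an $m$-arc on $[z_m,z_m+r]$, with profile at least $ch$ at $z_m+r$.

By Lemma 1, $(\mathrm P_{-1})$ holds with $z_{-1}=T_{-1}-Q_0h$ and profile $|x^0|$. Assume $(\mathrm P_{m-1})$, and write

$$
s=z_{m-1}+r,\qquad y=h^{-m-1}x,\qquad u=u_m,\qquad\delta=\delta_m.
$$

Then $h^{-m}v$ is an $m$-arc on $[s,s+r]$. Its profile $a$ is obtained by multiplying the old profile by a positive Lipschitz function and shifting by $r$, which preserves (a)–(c). For $m\ge1$ this function is $|Du_{m-1}|$, because $F(x)=Dx+O(|x|^2)$. For $m=0$ it is $|G(|x^0|,u_{-1})|$, by (5), extended by constants outside $[T_{-1},T_0]$.

Between impulses,

$$
\dot y=h^{-1}a\,u+O(\delta)+O\big(|y(t)|+|y(t_i)|\big),\tag{17}
$$

and each impulse multiplies $y$ by $\mu$. By (3), the last term in (17) is $O(\sup_{[t-h,t]}|y|)$. By $(\mathrm P_{m-1})$ and (16), we have $y=O(1)$ on $[s-h,s]$, and $y(s)=-q\,u(s)+O(h)$ with $c\le q\le C$.

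Let $p$ be the scalar function with $p(s)=-q$ that satisfies $\dot p=a/h$ and is multiplied by $\mu$ at the impulse times of $x$. Put $E=y-pu$.

*Step 1: the state passes close to the origin.* While $p<0$, impulses increase $p$. By (b), $p$ therefore has a first zero $z=s+O(h)$, and we set $z_m=z$. By (17) and Gronwall's inequality, $y=O(1)$ and $E=O(h)$ on $[s,z+h]$.

In particular, (16) gives $h^{-m}x=h|p|u_{m-1}+O(h^2)$ on $[s,z]$. So the old arc extends to $[z_{m-1},z]$. As above, the profile $a$ and equation (17) then extend to $[s,z+r]$.

Let $\bar a(t)=h^{-1}\int_t^{t+h}a$. By (c), $\bar a'\ge-C$ almost everywhere. There are $O(1)$ impulses in $[s,z]$, so $h^{-1}\int_s^za\ge\mu^{O(1)}q\ge c$. Thus $\bar a\ge c$ at some point of $[s,z]$. Combining these facts with (a) and (b), we obtain

$$
c\,\delta\le\bar a\le C\delta\quad\text{on }[z,T_{m+1}-Ch].\tag{18}
$$

*Step 2: the next sample is small.* Let $t_j$ be the first update after $z$, and consider the interval $[t_{j-1},t_j]$.

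If it is short, then $t_j\le z+h$ and $0\le p(t_j)\le\mu\bar a(z)$.

If it is long, then $y=O(h)$ on it, by (4) and $y(z)=O(h)$. In this case $t_j\ge z+h$ is impossible, since it would give $p(z+h)=\bar a(z)\ge c$. So $t_j<z+h$ and $p(t_j)=O(h)$.

In both cases, $|y(t_j)|\le\mu\bar a(t_j)+O(h)$. Because $\beta>\sigma$, we can fix $\Lambda$ with

$$
\frac{1-\beta}{\beta}<\Lambda<\frac{1-\sigma}{\sigma}.
$$

As $\mu<\Lambda$, the inequality

$$
|y(t_i)|\le\Lambda\,\bar a(t_i)\tag{19}
$$

holds for $i=j$.

*Step 3: each impulse forces another.* Suppose (19) holds at an update $t_i\in[z,T_{m+1}-Qh]$, where $Q$ is large. By (17) and (18), $y=O(\delta)$ on $[t_i,t_i+h)$, and

$$
|y((t_i+h)^-)-y(t_i)|=(1+O(h))\,\bar a(t_i),\qquad|y((t_i+h)^-)|\le(1+\Lambda+O(h))\,\bar a(t_i).
$$

The constants are independent of $i$ and $Q$. Since $\sigma(1+\Lambda)<1$, the event (2) occurs before $t_i+h$, and the interval is short. Furthermore,

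$$
|y(t_{i+1})|\le\mu(1+\Lambda+O(h))\,\bar a(t_i),\qquad\bar a(t_{i+1})\ge\bar a(t_i)-Ch\ge(1-C/Q)\,\bar a(t_i).
$$

Since $\mu(1+\Lambda)<\Lambda$, inequality (19) holds at $t_{i+1}$ when $Q$ is large and $h$ is small. Hence every interval that starts in $[t_j,T_{m+1}-Qh]$ is short.

*Step 4: the next arc.* By Steps 1 and 3, and Gronwall's inequality on the remaining time $O(h)$, we have $y=O(\delta)$ on $[z-h,z+r]$. For $z\le\tau\le t\le z+r$, we also have

$$
I_h(\tau,t]=\frac{t-\tau}{h}+O(1),\qquad\delta(\tau)\le\Big(1+\frac{t-\tau}{h}\Big)\delta(t).\tag{20}
$$

Consequently $\int_z^t\mu^{I_h(\tau,t]}\delta(\tau)\,d\tau=O(h\delta(t))$. The formula

$$
p(t)=h^{-1}\int_z^t\mu^{I_h(\tau,t]}\,a(\tau)\,d\tau\tag{21}
$$

now shows that $p$ satisfies (a).

The error $E$ satisfies $E(z)=O(h)$ and $\dot E=O(\delta)$, and it is multiplied by $\mu$ at each impulse. So (20) gives $E=O(h\delta)$.

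For $t\in[z+h,z+r]$, restrict the integral in (21) to $[t',t'+h]$, where $t'=\min\{t-h,T_{m+1}-Qh\}$. By (18), this gives $p(t)\ge c\delta(t)$. This proves (b) and the required bound at $z+r$.

It remains to check (c) when $t+h\le T_{m+1}-Qh$. If $t_j$ is an impulse time, the impulse times in $(z,t+h]$ are exactly the points of $t_j+h\mathbb Z$ in that interval. Shifting the variable in (21) by $h$ then gives

$$
p(t+h)\ge h^{-1}\int_z^t\mu^{I_h(\tau,t]}\,a(\tau+h)\,d\tau\ge p(t)-Ch.
$$

If $t_j$ is not an impulse time, then $p(t_j)=O(h)$ by Step 2. Inserting an impulse at $t_j$ in (21) changes $p$ by $O(h)$, so (c) holds in this case too.

This proves $(\mathrm P_m)$, with profile $p$. There are no impulses before $T_0-Q_0h$, and summing the first relation in (20) over finitely many $m$ proves the theorem. ∎

**Remark 1.** Theorems 1 and 2 include $g=0$, which is the ordinary time-regularized rule. In that case they say that the dwell time is active only boundedly often. None of the three theorems assumes or asserts stability.

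**Remark 2.** For the Lyapunov function $|x|^2$ and the jump $-\beta x$, the stability criterion of [4, Theorem 2] requires $q>(1-\beta)^{-2}>e^{\bar ch}$. Here $q$ is the Razumikhin constant and $\bar c$ is a growth rate. The resulting lower bound on $\beta$ tends to zero with $h$, so it is compatible with $\beta<\sigma$.

Choosing $\beta>\sigma$ does have a benefit: the proof of Theorem 3 shows that $x=O(h^{m+1})$ on $[T_m,T_{m+1}]$. It comes at the full cost of periodic impulsive control.

## 4. An Illustrative Example

Consider the system studied in [4]:

$$
\dot x(t)=-0.1\,x(t-16)-0.2\,x(t_i),\qquad\varphi\equiv1,\qquad Bg(x)=-\beta x.
$$

The parameters $\sigma_0$ and $\beta$ of [4] are our $\sigma^2$ and $-\beta$. Since $\dot x^0<-0.1$ on $[0,16]$ while $x^0>0$, we have $T_0<10$ for every $\sigma\in(0,1)$.

### 4.1. The Threshold in the First Delay Interval

On $[0,16]$ the threshold can be checked by hand. Let $h<5$, and consider a sample $x(t_i)=-y_i$ with $0\le y_i<0.5$. During the next dwell period, $|x|$ grows by $\ell_i=h(0.1-0.2y_i)$. The interval is short exactly when $\ell_i/(y_i+\ell_i)\ge\sigma$, and in that case

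$$
y_{i+1}=(1-\beta)(y_i+\ell_i).
$$

This map is an increasing affine contraction, and at its fixed point $\ell/(y+\ell)=\beta$. The first nonpositive sample has modulus at most $0.1(1-\beta)h$, which is below the fixed point. So the relative error decreases toward $\beta$ along the run of impulses.

If $\beta<\sigma$, the run ends once this error falls below $\sigma$. If $\beta\ge\sigma$, it continues throughout the first delay interval.

### 4.2. Comparison of the Two Regimes

For this system, the stability test of [4] reads

$$
-0.2+0.1\sqrt q+0.2\sigma<0,\qquad q>(1-\beta)^{-2}>e^{0.6\sqrt q\,h}.
$$

With $\sigma=0.2$ and $q=9/4$, it is met by every $\beta\in(0,1/3)$ when $h$ is small. The test thus accepts gains on both sides of the threshold.

If $0.2<\beta<1/3$, Theorem 3 gives $(T-T_0)/h+O(1)$ impulses up to each fixed time $T>T_0$.

If $\beta<0.2$, Theorem 2 applies, since (12) reads $3.2\sigma<\pi$. The same is true of the values $\sigma=0.6$ and $\beta=0.293$ simulated in [4].

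In this example both bounds of Theorem 2 have the right order for all time. First, every interval $[s,s+3r]$ with $s\ge0$ meets a short interval. Otherwise $x$ and its samples would keep one sign there, say positive. Then $x$ would decrease on $[s+r,s+3r]$, giving the contradiction

$$
x(s+3r)\le(1-1.6)\,x(s+2r)<0.
$$

Next, choose $s\in W_j$, $j\ge1$, with $|x(s)|\ge X_j/2$. By (7) and (15), consecutive $X_l$ are comparable. By (6), $|x|=O(hX_j)$ on the first short interval after $s$. By (4), at least $\ln(1/h)/\ln(1+\sigma)-C$ updates occur in between. Hence the long-run impulse rate has exact order $1$, and the long-run update rate has exact order $\ln(1/h)$.

## 5. Conclusions

Under Assumption 1, the cost of Hybrid-EI changes sharply when the impulse gain crosses the triggering threshold. Below it, passing through Zeno points takes boundedly many impulses and logarithmically many updates on each fixed horizon. For the linear systems of Theorem 2, this holds uniformly in time. Above it, the jump $-\beta x$ makes the controller essentially periodic from the Zeno time up to any fixed horizon.

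Several questions remain open. We have not treated $\beta=\sigma$ in general, and we do not know whether (12) is needed. Theorem 3 does not determine the long-run impulse rate for a fixed $h$. Singular delay matrices and time-varying delays are also outside the scope of our results.
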